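\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Universality for Partially Stochastic\\ Infinitely Deep Bayesian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Calvo-Ordoñez, Meunier, Piatti and Shi that Partially Stochastic Infinitely Deep Bayesian Neural Networks are Universal Conditional Distribution Approximators. We give the weights no drift and let the hidden state move only during a short interval at the end of the stochastic phase. The output is then the time average of one feedforward network along a Brownian path, and the theorem follows because that path is continuous. The proof quotes no approximation theorem and treats all the rules for restarting the weights at once. It also gives almost sure convergence with a smaller hidden state. As a separate complement, we show that a single neuron is enough for the hidden dynamics.
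\end{abstract}

\section{Introduction}

Neural ODEs \citep{chen} replace the layers of a residual network by a continuous time variable. When the weights follow a stochastic differential equation in this variable, one obtains the infinitely deep Bayesian Neural Networks (BNNs) of \citet{xu}. Simulating their noise is costly, which raises the question of how little noise an expressive model needs.

Previous work answers this question at finite depth. \citet{sharma} showed that a few Gaussian biases make a network a Universal Conditional Distribution Approximator (UCDA), and \citet{linhard} gave a sufficient condition on which parameters are random. At infinite depth, \citet{calvo} introduced partially stochastic models, called PSDE-BNNs, and proved that they too are UCDAs (Theorem 4.2 of their paper). Theirs is the only earlier proof of this result that we know of.

However, their argument needs three consecutive stages. The first integrates noise into the hidden state and stores it there. The second steers the weights towards prescribed values. It splits into three cases, one of which uses the theorem of \citet{zhang} on realising homeomorphisms by flows. The third runs a Neural ODE obtained from the theorem of Sharma et al.\ and a second theorem of Zhang et al., and absorbs the steering error by continuous dependence on parameters.

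We observe that the noise need not be stored. A Brownian path is nearly constant on a short interval, so the network can read a Gaussian vector directly from its own weights. The other weights can start at their final values, so they need no steering either. Our contributions are the following:
\begin{itemize}
\item We prove the theorem from one formula for the output, \eqref{eq:output}, and one estimate, \eqref{eq:estimate}. The only approximation result needed is the density of ReLU networks, which we prove in a paragraph.
\item The same proof covers every stochastic interval, lowers the hidden dimension from $d_x+m+d_y$ to $d_x+d_y$, and gives almost sure convergence. Here $d_x$, $m$ and $d_y$ are the dimensions of the input, the noise and the output.
\item Separately, we show that one fixed architecture for the hidden dynamics, with a single neuron, serves for all targets and all accuracies.
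\end{itemize}

\section{Background and Preliminaries}

We recall the model and the earlier ideas on which our construction draws.

\paragraph{Partially Stochastic Infinitely Deep BNNs}
Fix $0\le t_1<t_2\le1$. A PSDE-BNN \citep{calvo} has a hidden state $h_t\in\R^{d_h}$ and weights $w_t\in\R^{d_w}$, which satisfy
\begin{equation}\label{eq:model}
\mathrm d\begin{bmatrix}h_t\\ w_t\end{bmatrix}
=\begin{bmatrix}f_h(t,h_t;w_t)\\ f_q(t,w_t;\theta)\end{bmatrix}\mathrm dt
+\begin{bmatrix}0\\ g_p(t,w_t)\end{bmatrix}\mathrm dB_t,
\qquad h_0=a(x),\quad t\in[0,1].
\end{equation}
The diffusion $g_p$ vanishes outside $(t_1,t_2)$, and $w_0$ and $\theta$ are trainable. As in the original theorem, time may be divided into three regions, on each of which $f_h$ is a neural network with parameters taken from $w_t$. The same holds for $f_q$ and $\theta$. If $t_2<1$, there are three \emph{restart rules}: at time $t_2$ the weights jump to a value fixed in advance, jump to a learned value, or continue from their current value.

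We write $\psi_1(\omega,x)$ for $h_1$. The output of the model is $\mathcal L\psi_1(\omega,x)$ for a linear map $\mathcal L$. The standard Brownian motion $B$ is defined on $(\Omega,\mathcal F,\mathbb P)$, has continuous paths, and is independent of the input $X$.

\paragraph{Generator Functions}
A map $\tilde f$ is a \emph{generator function} for $Y\mid X$ if $(X,\tilde f(\eta,X))$ has the law of $(X,Y)$ whenever $\eta\sim\mathcal N(0,I_m)$ is independent of $X$. \citet{sharma} approximate $\tilde f$ by a feedforward network and supply $\eta$ through $m$ random biases. We borrow this device, though not their theorem.

\paragraph{Augmented Neural ODEs}
Padding the input with zeros is due to \citet{dupont}. Holding the input fixed while a network is integrated into the added coordinates is the idea behind Theorem 7 of \citet{zhang}; see also \citet[Theorem 2.12]{kidger}. We use both ideas. The block diffusion matrix below, and the device of setting a drift to zero on a time region, come from the proof of \citet{calvo}.

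\section{Method}\label{sec:method}

Put $\tau=t_2-t_1$. We attach a PSDE-BNN to any number $\delta\in(0,\tau]$ and any feedforward network $F:\R^m\times\R^{d_x}\to\R^{d_y}$ with continuous activation and affine output layer. Let $N(\,\cdot\,;\gamma)$, $\gamma\in\R^k$, be the architecture of $F$. Dividing the output layer by $\delta$ gives parameters $\gamma^*$ with $N(\,\cdot\,;\gamma^*)=F/\delta$.

\subsection{Evolution of the Weights}

Split the weights as $w=(w^S,w^D)\in\R^m\times\R^k$ and take
\[
w_0=(0,\gamma^*),\qquad f_q\equiv0,\qquad
g_p=\frac1{\sqrt\tau}\begin{bmatrix}I_m&0\\0&0\end{bmatrix}\quad\text{on }(t_1,t_2).
\]
To obtain $f_q\equiv 0$, choose any $\theta$ whose output layer is zero. Let $W$ consist of the first $m$ coordinates of $B$, and set
\begin{equation}\label{eq:eta}
\xi_t=\frac{W_t-W_{t_1}}{\sqrt\tau}\quad(t_1\le t\le t_2),\qquad \eta=\xi_{t_2}.
\end{equation}
Then $w_t=(\xi_t,\gamma^*)$ for $t_1\le t<t_2$. The vector $\eta$ has law $\mathcal N(0,I_m)$ and is independent of $X$.

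\subsection{Evolution of the Hidden State}

Write $h=(x,y)\in\R^{d_x}\times\R^{d_y}$. Take $a(x)=(x,0)$, $\mathcal L(x,y)=y$, and
\begin{equation}\label{eq:fh}
f_h\big(t,(x,y);w\big)=
\begin{cases}
\big(0,\,N(w^S,x;w^D)\big)&\text{if }t_2-\delta\le t<t_2,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
On the middle time region this is a neural network in $h$ with parameter vector $w$. Indeed, $w^S$ lists the biases of $m$ linear units that have no incoming connections, and $w^D$ lists the remaining weights and biases.

The coordinate $x$ never moves, and $f_h$ does not depend on $y$. The equation for $h_t$ therefore has a unique solution, found by integration, and
\begin{equation}\label{eq:output}
\mathcal L\psi_1(\omega,x)=\frac1\delta\int_{t_2-\delta}^{t_2}F\big(\xi_t(\omega),x\big)\dd t .
\end{equation}
Since $f_h=0$ from time $t_2$ on, this formula holds under each of the three restart rules.

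\section{Expressivity Guarantees}

In this section, we state the universality theorem and then a complement on the size of the model.

\subsection{PSDE-BNNs with Driftless Weights are UCDAs}

The first paragraph below is the theorem of \citet{calvo}. They assume $m\ge d_y$ and construct a model with $(t_1,t_2)=(0,\frac12)$. We need neither restriction.

\begin{theorem}\label{thm:main}
Let $X$ take values in a compact set $\X\subset\R^{d_x}$, let $Y$ take values in $\mathcal Y\subset\R^{d_y}$, and let $\tilde f:\R^m\times\X\to\mathcal Y$ be a continuous generator function for $Y\mid X$. Fix $0\le t_1<t_2\le 1$ and a restart rule. For every $\varepsilon>0$ and all large enough $d_h,d_w$, there are a PSDE-BNN \eqref{eq:model}, a linear map $\mathcal L$, a vector $\eta\sim\mathcal N(0,I_m)$ independent of $X$, and an event $A\in\mathcal F$ such that
\begin{align*}
(i)&\quad \mathbb P(A)\ge1-\varepsilon,\\
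(ii)&\quad \|\mathcal L\psi_1(\omega,x)-\tilde f(\eta(\omega),x)\|\le\varepsilon\quad\text{for all }\omega\in A\text{ and }x\in\X.
\end{align*}

Moreover, there is a sequence of models with $d_h=d_x+d_y$ and $f_q\equiv0$ whose outputs converge almost surely to $\tilde f(\eta,x)$, uniformly in $x\in\X$, with $\eta$ given by \eqref{eq:eta}.
\end{theorem}

The proof is given in Appendix \ref{app:main}. In outline, \eqref{eq:output} is close to $\tilde f(\eta,x)$ because $F$ is close to $\tilde f$ and $\xi_t$ is close to $\eta$. We use ReLU networks for $F$, but the argument applies unchanged to any family of feedforward networks, as in Section \ref{sec:method}, that approximates continuous functions on compact sets.

Surplus coordinates of $h$ or $w$ can be left idle, so any $d_h\ge d_x+d_y$ and $d_w\ge m+k$ will do. As in the original proof, this bound on $d_w$ depends on $\tilde f$ and $\varepsilon$, because $w$ carries the parameters of the approximating network. To fix both dimensions before $\varepsilon$, drop $w^D$ and write the constant $\gamma^*$ in its place in \eqref{eq:fh}. Formula \eqref{eq:output} is unchanged, so the theorem then holds for every $d_w\ge m$.

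\subsection{PSDE-BNNs with a Single Neuron are UCDAs}

If the weights may drift, one can fix $d_w$ in advance and still keep every parameter of $f_h$ inside $w$. This complement plays no part in the proof of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:neuron}
Let $\rho:\R\to\R$ be continuous and not a polynomial. Write $w=(w^S,\beta,c)\in\R^m\times\R^{m+d_x+1}\times\R^{d_y}$, take $w_0=0$, and let
\[
f_h\big(t,(x,y);w\big)=\mathbf 1_{\{t<t_2\}}\,\big(0,\;c\,\rho(\beta\cdot(w^S,x,1))\big).
\]
Let $a$, $\mathcal L$, $g_p$ and $\eta$ be as in Section \ref{sec:method}. Under the assumptions of Theorem \ref{thm:main}, for every $\varepsilon>0$ there are an event $A$ and a drift $f_q$ for which (i) and (ii) hold. The drift is a ReLU network of $t$ alone, with one hidden layer.
\end{theorem}

The proof is given in Appendix \ref{app:neuron}. The drift makes the single neuron play each neuron of a wide network in turn. This exchange of width for time is known for deterministic Neural ODEs \citep{aizawa}, and \citet{lin} proved universality for residual networks with one neuron per block. Here the whole tour is completed before the noise has had time to change appreciably.

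\section{Conclusion and Future Work}

We have derived the universality of PSDE-BNNs from the continuity of Brownian paths and an elementary approximation by ReLU networks. Like the original result, ours concerns the existence of a model and does not say that training will find it. The price of the shorter proof is a factor $1/\delta$ in the output weights. It would be interesting to determine the best accuracy attainable under a bound on the weights, or on the KL divergence from the prior.

\section*{Impact Statement}

This work is theoretical, and we foresee no specific societal consequences.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We begin with the classical density of ReLU networks, that is, of compositions of affine maps with the coordinatewise map $s\mapsto s_+=\max(s,0)$. The proof applies the covering argument of \citet{stone} to the cones of \citet{mcshane}. \citet{beck} also build ReLU networks from these cones.

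\begin{lemma}\label{lem:relu}
Every continuous map $\varphi:K\to\R^{d_y}$ on a compact set $K\subset\R^d$ is a uniform limit of ReLU networks.
\end{lemma}

\begin{proof}
Networks can be run in parallel, using $s=s_+-(-s)_+$ to equalise their depths, so we may assume $d_y=1$. Let $\alpha>0$. Since $\varphi$ is bounded and uniformly continuous, there is $\Lambda$ with $|\varphi(p)-\varphi(q)|\le\alpha+\Lambda\|p-q\|_1$ for all $p,q\in K$. For each $q\in K$, the cone
\[
C_q(p)=\varphi(q)-\Lambda\|p-q\|_1
\]
is therefore at most $\varphi+\alpha$ on $K$. It exceeds $\varphi-\alpha$ on a neighbourhood of $q$ in $K$, because $C_q(q)=\varphi(q)$. Finitely many such neighbourhoods cover $K$, and the maximum of their cones is within $\alpha$ of $\varphi$. This maximum is a ReLU network, since $|s|=s_++(-s)_+$ and $\max(s,s')=s+(s'-s)_+$.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
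For each $n\ge1$, Lemma \ref{lem:relu} gives a network $F_n$ within $1/n$ of $\tilde f$ on $\{z:\|z\|\le n\}\times\X$. Take the model of Section \ref{sec:method} with $F=F_n$ and $\delta=\tau/n$, and let
\[
E_n(\omega)=\sup_{x\in\X}\big\|\mathcal L\psi_1(\omega,x)-\tilde f(\eta(\omega),x)\big\|
\]
be its error. This is measurable, since by continuity in $x$ the supremum may be taken over a countable dense set.

Fix $\omega$. The path $\xi$ is continuous on $[t_1,t_2]$, hence bounded. Once $n\ge\max_t\|\xi_t\|$, formula \eqref{eq:output} and the identity $\eta=\xi_{t_2}$ give
\begin{equation}\label{eq:estimate}
E_n\le\frac1n+\sup_{x\in\X}\ \sup_{t_2-\tau/n\le t\le t_2}\big\|\tilde f(\xi_t,x)-\tilde f(\xi_{t_2},x)\big\|.
\end{equation}
The right side tends to $0$, because $(t,x)\mapsto\tilde f(\xi_t,x)$ is uniformly continuous on the compact set $[t_1,t_2]\times\X$. Thus $E_n\to0$ for every $\omega$, which is the last assertion of the theorem. In particular $E_n\to0$ in probability, so for large $n$ the event $A=\{E_n\le\varepsilon\}$ satisfies (i) and (ii).
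\end{proof}

\subsection{Proof of Theorem \ref{thm:neuron}}\label{app:neuron}

For this complement only, we quote the following result. The vector-valued form follows from the scalar one by treating each coordinate separately.

\begin{lemma}[\citealp{leshno}]\label{lem:leshno}
Let $\rho:\R\to\R$ be continuous and not a polynomial, and let $K\subset\R^d$ be compact. The finite sums $p\mapsto\sum_jc_j\,\rho(\beta_j\cdot(p,1))$, with $c_j\in\R^{d_y}$ and $\beta_j\in\R^{d+1}$, are dense in $C(K;\R^{d_y})$ for the uniform norm.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:neuron}]
Choose $R$ with $\mathbb P(\|\eta\|>R)\le\varepsilon/2$. By Lemma \ref{lem:leshno} there is a sum $F=\sum_{j=1}^Jc_j\rho_j$, with $\rho_j(z,x)=\rho(\beta_j\cdot(z,x,1))$, that is within $\varepsilon/2$ of $\tilde f$ on $\{\|z\|\le R\}\times\X$.

\textbf{Step 1}. We construct the drift. Given $\delta\in(0,\tau]$, cut $[t_2-\delta,t_2]$ into $3J$ intervals of length $\ell=\delta/(3J)$. The pair $(\beta,c)$ rests at $0$ until time $t_2-\delta$. It then makes one move per interval, visiting
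\[
(\beta_j,0),\quad(\beta_j,c_j/\ell),\quad(\beta_j,0)\qquad\text{for }j=1,\dots,J\text{ in turn.}
\]
A move from $v$ to $v'$ on $[s,s+\ell]$ is made with velocity $\ell^{-1}H((t-s)/\ell)\,(v'-v)$, where
\[
H(u)=4u_+-8(u-\tfrac12)_++4(u-1)_+
\]
is nonnegative, is supported on $[0,1]$, and has integral $1$. Let $f_q$ be the sum of these $3J$ velocities, with $w^S$-component zero. This is a ReLU network of $t$ with one hidden layer, and $w^S_t=\xi_t$ on $[t_1,t_2)$.

\textbf{Step 2}. We compute the output. Put $S(u)=\int_0^uH$. During the first move of the $j$th triple, $c=0$. During the other two, $\beta=\beta_j$, and $c$ equals first $S(u)c_j/\ell$ and then $(1-S(u))c_j/\ell$, where $u\in[0,1]$ is the rescaled time within the move. On these two intervals we thus have $c=\kappa_j(t)c_j$ for a probability density $\kappa_j$ supported on them. Hence
\[
\mathcal L\psi_1(\omega,x)=\sum_{j=1}^Jc_j\int_{t_2-\delta}^{t_2}\kappa_j(t)\,\rho_j(\xi_t,x)\dd t .
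\]

\textbf{Step 3}. We choose $\delta$. For every $x\in\X$, the output differs from $F(\eta,x)$ by at most
\[
D_\delta=\sum_{j=1}^J\|c_j\|\,\sup_{x'\in\X}\ \sup_{t_2-\delta\le t\le t_2}\big|\rho_j(\xi_t,x')-\rho_j(\xi_{t_2},x')\big|.
\]
As in Appendix \ref{app:main}, $D_\delta$ is measurable and tends to $0$ as $\delta\to0$, for every $\omega$. Fix $\delta$ with $\mathbb P(D_\delta>\varepsilon/2)\le\varepsilon/2$. The event $A=\{\|\eta\|\le R\}\cap\{D_\delta\le\varepsilon/2\}$ then satisfies (i) and (ii).
\end{proof}

\end{document}
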